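# Minimax Rates for Classification under Smooth Distribution Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

The classical theory of learning under drift bounds the distance between consecutive distributions, and so cannot tell a steady trend from erratic movement. We study distributions that move on a time scale $N$ along a path of Hölder smoothness $\beta$. For every class of VC dimension $d\ge2$, under a margin condition with exponent $a\in[0,1]$ at the prediction time, we show that the minimax excess risk is

$$
(d/N)^{1/(2-a+\max\{1/\beta,\,a/2\})}
$$

up to a logarithmic factor. Smoothness therefore improves the classical rates polynomially, but stops helping at $\beta=2/a$. A tournament of tests with signed weights attains this rate without knowing $a$ or $N$, given only an upper bound on $\beta$. If the noise is bounded at all times, the saturation disappears. The minimax exponent is then $\beta/(\beta+1)$ for every $\beta>0$, and an unweighted sliding window attains it.

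## 1 Introduction

Learning from a changing distribution is a basic problem in learning theory. We ask how accurately the next example can be classified when past examples come from distributions that vary smoothly in time.

The standard model lets consecutive distributions differ by at most $\Delta$ in total variation (Bartlett, 1992). For classes of VC dimension $d$, the optimal excess risk has order $(d\Delta)^{1/3}$ in general and $(d\Delta)^{1/2}$ in the realizable case (Barve and Long, 1997; Long, 1999). This model restricts only the speed of the drift. It treats a seasonal cycle like a sequence that may change direction at every step.

Suppose instead that the distributions follow a path of smoothness $\beta$ on a time scale $N$. Polynomial extrapolation from the last $m$ examples has bias $(m/N)^\beta$. Under a margin condition with exponent $a$, an iid sample of size $m$ gives excess risk about $(d/m)^{1/(2-a)}$. It is tempting to balance these two terms, but the resulting rate is correct only when $a\beta\le2$. Up to logarithms, the right trade-off is

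$$
\text{excess risk}\ \lesssim\ \underbrace{(m/N)^\beta}_{\text{extrapolation bias}}+\underbrace{(d/m)^{1/(2-a)}}_{\text{iid error}}+\underbrace{(m/N)\sqrt{d/m}}_{\text{variance caused by drift}}.
$$

The margin condition limits how often two good classifiers disagree now. The noise in comparing them depends on how often they disagreed in the past. This difference produces the third term, and no learner can avoid it.

### Contributions

**Adaptive fast rates.** Section 3 gives an oracle inequality (Theorem 3.1) for a learner that chooses a separate window for each pair of hypotheses. It adapts to the time scale, the smoothness and the margin parameters together. It requires no bound on density ratios between different times.

**Matching lower bounds.** Theorem 3.3 shows that the resulting exponent is optimal for every class with $d\ge2$, also among improper learners. In particular, no amount of smoothness gives a rate better than $(d/N)^{2/3}$, even if the current distribution is noise-free. For $0<a\le2/\beta$, the logarithm in the upper bound is also necessary for some classes.

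**Margin conditions at all times.** Section 4 shows that bounded noise at all times forces the Bayes classifier to be far more stable than the distribution itself. This removes the saturation. A margin condition with $a\le1/2$ at all times does not.

| Noise condition | Exponent for $\beta=1$ | Exponent for all $\beta>0$ |
|---|---|---|
| None | $1/3$ | $\frac{\beta}{2\beta+1}$ |
| Margin exponent $a$ at the prediction time | $\frac1{3-a}$ | $\min\{\frac{\beta}{(2-a)\beta+1},\frac2{4-a}\}$ |
| Zero or bounded noise at the prediction time | $1/2$ | $\min\{\frac\beta{\beta+1},\frac23\}$ |
| Zero or bounded noise at all times | $1/2$ | $\frac\beta{\beta+1}$ |

*Table 1: Minimax exponents of $d/N$. For $\beta>1$, the middle column is what a bound on the speed of the drift alone can guarantee.*

### Related work

Most of the literature controls first differences of the distributions. Besides the papers above, Helmbold and Long (1994) and Hanneke et al. (2015) study drifting targets, Mohri and Muñoz Medina (2012) replace total variation by a discrepancy, and Hanneke and Yang (2019) allow mixing data. Ma et al. (2026) give efficient algorithms for drifting halfspaces with bounded noise. Mazzetto and Upfal (2023) and Huang and Wang (2023) select a window from the data.

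The closest earlier work is that of Freund and Mansour (1997), who reweight the sample when the distribution moves at constant speed along a straight line. The first row of Table 1 follows from this idea and standard local polynomial arguments. Higher-order smoothness in time has also been used for bandits (Jia et al., 2023) and label shift (Reeve, 2024). We are not aware of earlier minimax results for VC classes that combine it with a margin condition.

Brock and Nagler (2026) prove localized Bernstein bounds that hold uniformly over a family of possibly signed weights. Our Lemma A.3 is a bound of this kind for VC classes. Their fast rates require the weighted mixture to be a probability measure and the $L_2$ norms at different times to be comparable. Smooth drift implies neither property.

## 2 Setup and notation

Let $\mathcal H$ be a class of functions $\mathcal X\to\{-1,1\}$ of VC dimension $1\le d<\infty$, subject to the usual measurability conventions. Let $(P_t)_{t\in\mathbb Z}$ be distributions on $\mathcal X\times\{-1,1\}$.

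We index time by age. Thus $P_0$ is the law of the example to be classified, positive indices refer to the past, and negative indices to the future. The learner observes independent examples $Z_t=(X_t,Y_t)\sim P_t$ for $t=1,\dots,n$. Define

$$
R_t(h)=P_t(h(X)\ne Y),\qquad \mathcal E(h)=R_0(h)-\inf_{g\in\mathcal H}R_0(g).
$$

We abbreviate $P_t(h(X)\ne g(X))$ to $P_t(h\ne g)$ and write $\nabla v_t=v_{t+1}-v_t$.

**Definition 2.1 (Smooth drift).** Let $\beta>0$, $N\ge1$ and $k=\lceil\beta\rceil$. The sequence $(P_t)$ is *$(\beta,N)$-smooth* if, for every event $A$ and all $s,t\in\mathbb Z$,

$$
|\nabla^{k-1}P_t(A)-\nabla^{k-1}P_s(A)|\le N^{-\beta}|t-s|^{\beta-k+1}. \tag{1}
$$

For integer $\beta$, this says that $|\nabla^\beta P_t(A)|\le N^{-\beta}$. The case $\beta=1$ is the standard model with $\Delta=1/N$. For $\beta>1$, consecutive distributions differ by $O(1/N)$ (Lemma A.2), and in general by no less.

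**Example 2.2.** Let $(p_u)_{u\in\mathbb R}$ be densities whose $k$th derivative in $u$ is bounded by one in $L_1$. The laws with densities $p_{t/N}$ are $(k,N)$-smooth. Up to a constant factor in $N$, this covers mixtures of fixed populations with smoothly varying proportions, and Gaussian classes with smoothly moving means.

The symbols $C$, $\lesssim$ and $\gtrsim$ involve constants that depend only on $\beta$ and the parameters $a,B,\gamma,K$ introduced below. They never depend on $\mathcal H,d,N,n$ or the failure probability $\delta$.

## 3 Fast rates under smooth drift

### 3.1 Assumptions

We make one assumption on the drift and one on the noise.

**(A1)** The sequence $(P_t)$ is $(\beta,N)$-smooth.

**(A2)** For some $a\in[0,1]$ and $B\ge1$, there is a minimizer $h^*\in\mathcal H$ of $R_0$ such that
$$
P_0(h\ne h^*)\le B\,\mathcal E(h)^a\qquad\text{for all }h\in\mathcal H.
$$

Condition (A2) is the Bernstein form of the margin condition (Tsybakov, 2004; Massart and Nédélec, 2006). With the convention $0^0=1$, the case $a=0$ is agnostic learning. The case $a=1$ includes realizable distributions, and bounded noise with Bayes classifier in $\mathcal H$. Nothing is assumed about the noise at other times.

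### 3.2 Main result

Fix an integer $K\ge1$ and $\delta\in(0,1)$. The candidate windows are $\mathcal M=\{2^jKd:j\ge0\}\cap[1,n]$. For $m\in\mathcal M$ and $1\le t\le m$, define

$$
w^{(m)}_t=\frac Km\sum_{s=1}^{m/K}\sum_{j=1}^K(-1)^{j+1}\binom Kj\mathbf 1\{t=js\}.
$$

A $K$th difference annihilates every polynomial $Q$ of degree less than $K$. Hence, with $W=K2^K$,

$$
\sum_{t=1}^m w_t^{(m)}Q(t)=Q(0),\qquad |w_t^{(m)}|\le W/m. \tag{2}
$$

For $h,g\in\mathcal H$, define the extrapolated risk difference and the empirical disagreement by

$$
\hat D_m(h,g)=\sum_{t=1}^m w_t^{(m)}\big(\mathbf 1\{h(X_t)\ne Y_t\}-\mathbf 1\{g(X_t)\ne Y_t\}\big),\qquad
\hat V_m(h,g)=\frac1m\sum_{t=1}^m\mathbf 1\{h(X_t)\ne g(X_t)\}.
$$

Denote their expectations by $D_m$ and $V_m$, and set

$$
\kappa_m=\frac{32d\log(2em/d)+8\log(1/\delta)}m,\qquad
\tau_m(h,g)=2W\sqrt{\kappa_m\big(\hat V_m(h,g)+\kappa_m\big)}.
$$

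To compare $h$ and $g$, find the smallest $m\in\mathcal M$ with $|\hat D_m(h,g)|>\tau_m(h,g)$. We say that $h$ *beats* $g$ if this window exists and $\hat D_m(h,g)<0$. The relation depends only on the label patterns of $h$ and $g$ on $X_1,\dots,X_n$, of which there are finitely many. The learner outputs any $\hat h\in\mathcal H$ whose pattern is beaten by the fewest patterns.

**Theorem 3.1.** *Assume (A1) with $\beta\le K$, (A2), and $n\ge Kd$. With probability at least $1-\delta$,*

$$
\mathcal E(\hat h)\lesssim\min_{m\in\mathcal M}\Big\{\Big(\frac mN\Big)^\beta+\kappa_m^{1/(2-a)}+\frac mN\sqrt{\kappa_m}\Big\}.
$$

The learner uses none of $\beta,N,a,B$. The proof needs (1) only for the events $\{h(X)\ne Y\}$ and $\{h\ne g\}$.

**Proof idea.** Appendix B.1 contains the proof, which has two main steps.

*Positivity controls past disagreement.* A smooth nonnegative function has small slope where it is small, as in the inequality of Glaeser (1963). This gives
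$$
P_t(h\ne g)\le2P_0(h\ne g)+C(|t|/N)^{\min\{\beta,2\}},
$$
which carries the margin condition into the past. Further smoothness does not improve the exponent 2.

*A tournament replaces window selection.* Each comparison stops at the first significant scale, as in the nearest neighbor rule of Balsubramani et al. (2019). Bias can make $h^*$ lose to another nearly optimal classifier. However, every poor classifier loses to every classifier with at most half its excess risk. This suffices, because the winner reaches every opponent in two steps. The latter fact is due to Landau (1953) and was used for imprecise comparisons by Ajtai et al. (2016).

### 3.3 Explicit rates

For $N\ge d$, write

$$
\eta=\frac{d\log(2eN/d)+\log(1/\delta)}N,\qquad
\theta=\max\Big\{\frac1\beta,\frac a2\Big\},\qquad
\varrho=\frac1{2-a+\theta}.
$$

**Corollary 3.2.** *Assume (A1) with $\beta\le K$, (A2), and $n\ge N\ge d$. Then $\mathcal E(\hat h)\lesssim\eta^\varrho$ with probability at least $1-\delta$. For $\delta=d/(2N)$,*
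$$
\mathbb E\,\mathcal E(\hat h)\lesssim\Big(\frac{d\log(2eN/d)}N\Big)^\varrho.
$$

For example, when $a=1/2$ the exponent is $2/5$ at $\beta=1$, $1/2$ at $\beta=2$, and $4/7$ for all $\beta\ge4$.

### 3.4 Lower bounds

The following bounds hold for every $n$. They allow randomized and improper learners that know all parameters.

**Theorem 3.3.** *Let $\beta>0$, $a\in[0,1]$, $B\ge2$ and $2\le d\le N$.*

1. *For every class of VC dimension $d$ and every learner, some sequence satisfying (A1) and (A2) gives $\mathbb E\,\mathcal E(\hat h)\gtrsim(d/N)^\varrho$. If $a=1$, then $P_0$ can be taken noise-free.*
2. *If $0<a\le2/\beta$, there is a class of VC dimension $d$ for which the lower bound is $(d\log(2eN/d)/N)^\varrho$.*

In the first construction, the mass of the uncertain region grows quadratically with age, and the added mass carries random labels. Old examples are then almost useless, even where their bias is negligible.

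**Remark 3.4.** The term $a/2$ in $\theta$ reflects how quickly covariate mass can leave a region. If all $P_t$ have the same marginal on $\mathcal X$, then Corollary 3.2 and Theorem 3.3(1) hold with $a/2$ replaced by $0$. If (1) is imposed only for $s,t\ge0$, so that the stream need not continue, they hold with $a/2$ replaced by $a$, up to a logarithm in the lower bound. See Appendix B.3.

## 4 Margin conditions at all times

When predictions are made throughout a stream, it is natural to impose the noise condition at every time. We first consider bounded noise.

**(A3)** There is $\gamma\in(0,1]$ such that, for every $t$, some $h_t^*\in\mathcal H$ satisfies $h_t^*(X)\,\mathbb E_{P_t}[Y\mid X]\ge\gamma$ almost surely under $P_t$.

The case $\gamma=1$ is a drifting concept without noise. For example, two classes with smooth densities and disjoint supports may move together at constant speed.

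Take $K=1$ in Section 3.2, so that all weights equal $1/m$. Call $h$ *plausible at $m$* if $\hat D_m(h,g)\le2\tau_m(h,g)$ for all $g\in\mathcal H$. Every empirical risk minimizer on the last $m$ examples is plausible at $m$. Let $\tilde h$ be a hypothesis that is plausible on the longest possible initial segment of $\mathcal M$. Similar intersections of confidence sets appear in Hanneke and Kpotufe (2022).

**Theorem 4.1.** *Assume (A1) with any $\beta>0$, (A3), and $n\ge N\ge d$. With probability at least $1-\delta$, every $m\in\mathcal M$ and every $h$ plausible at $m$ satisfy*
$$
\mathcal E(h)\lesssim\kappa_m+(m/N)^\beta.
$$
*On the same event, $\mathcal E(\tilde h)\lesssim\eta^{\beta/(\beta+1)}$.*

For $\beta>1$, uniform weights can leave a bias of order $m/N$ in the risks, far above the bound in the theorem. The next result explains why this does no harm.

**Proposition 4.2.** *Under (A1) and (A3), for every $m\ge1$ there is $h^\circ\in\mathcal H$ with*
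$$
\max_{0\le t\le m}P_t(h^\circ\ne h_t^*)\le C_0\big(1/m+(m/N)^\beta\big),
$$
*where $C_0\ge1$ depends only on $\beta$ and $\gamma$.*

**Proof idea.** If the densities were polynomials in continuous time, the regression function at a fixed $x$ would be a bounded rational function of time. It would then be continuous, even where the density of $x$ vanishes, and could not cross $(-\gamma,\gamma)$. Appendix B.4 applies an approximate version of this argument at every time scale.

**Proposition 4.3.** *Let $\beta>0$ and $2\le d\le N$.*

1. *For every class of VC dimension $d$ and every learner, some sequence satisfying (A1) and (A3) with $\gamma=1$ gives $\mathbb E\,\mathcal E(\hat h)\gtrsim(d/N)^{\beta/(\beta+1)}$.*
2. *If $a\le1/2$, there is a class of VC dimension $d$ for which Theorem 3.3(1) remains true when every $P_t$ must satisfy (A2) and have its Bayes classifier in the class.*

## 5 Discussion

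We have determined the minimax exponent for every order of smoothness and every margin exponent at the prediction time. When the noise condition holds at all times, we have determined it for bounded noise and, in the worst case over classes, for $a\le1/2$. For $1/2<a<1$ at all times, Corollary 3.2 still applies, but we do not know the optimal exponent in general.

Outside the range of Theorem 3.3(2), our bounds differ by a logarithmic factor. The constant in Proposition 4.2 comes from compactness and is not explicit. Finally, the tournament compares all pairs of label patterns. It would be useful to attain the same adaptive guarantee with few calls to a risk minimization oracle.

## References

- M. Ajtai, V. Feldman, A. Hassidim and J. Nelson (2016). Sorting and selection with imprecise comparisons. *ACM Transactions on Algorithms* 12.
- A. Balsubramani, S. Dasgupta, Y. Freund and S. Moran (2019). An adaptive nearest neighbor rule for classification. *NeurIPS*.
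- P. Bartlett (1992). Learning with a slowly changing distribution. *COLT*.
- R. Barve and P. Long (1997). On the complexity of learning from drifting distributions. *Information and Computation* 138.
- T. Brock and T. Nagler (2026). Fast rates for nonstationary weighted risk minimization. arXiv:2602.05742.
- Y. Freund and Y. Mansour (1997). Learning under persistent drift. *EuroCOLT*.
- G. Glaeser (1963). Racine carrée d'une fonction différentiable. *Annales de l'Institut Fourier* 13.
- S. Hanneke, V. Kanade and L. Yang (2015). Learning with a drifting target concept. *ALT*.
- S. Hanneke and S. Kpotufe (2022). A no-free-lunch theorem for multitask learning. *Annals of Statistics* 50.
- S. Hanneke and L. Yang (2019). Statistical learning under nonstationary mixing processes. *AISTATS*.
- D. Helmbold and P. Long (1994). Tracking drifting concepts by minimizing disagreements. *Machine Learning* 14.
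- C. Huang and K. Wang (2023). A stability principle for learning under non-stationarity. arXiv preprint.
- S. Jia, Q. Xie, N. Kallus and P. Frazier (2023). Smooth non-stationary bandits. *ICML*.
- H. Landau (1953). On dominance relations and the structure of animal societies III. *Bulletin of Mathematical Biophysics* 15.
- P. Long (1999). The complexity of learning according to two models of a drifting environment. *Machine Learning* 37.
- M. Ma, G. Cao, J. Diakonikolas and I. Diakonikolas (2026). Efficiently learning drifting halfspaces with Massart noise. arXiv:2606.11149.
- P. Massart and É. Nédélec (2006). Risk bounds for statistical learning. *Annals of Statistics* 34.
- A. Mazzetto and E. Upfal (2023). An adaptive algorithm for learning with unknown distribution drift. *NeurIPS*.
- M. Mohri and A. Muñoz Medina (2012). New analysis and algorithm for learning with drifting distributions. *ALT*.
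- H. Reeve (2024). An adaptive transfer learning perspective on classification in non-stationary environments. arXiv preprint.
- A. Tsybakov (2004). Optimal aggregation of classifiers in statistical learning. *Annals of Statistics* 32.
- A. Tsybakov (2009). *Introduction to Nonparametric Estimation*. Springer.

## A Preliminary results

### A.1 Polynomial approximation

Intervals are sets of consecutive integers. For an interval $J$, write $P_J=|J|^{-1}\sum_{t\in J}P_t$, and likewise for other sequences.

**Lemma A.1.**

1. *Let $(v_t)$ be a sequence in a normed space that satisfies the analogue of (1). Then the polynomial $T_s(t)=\sum_{j<k}\binom{t-s}j\nabla^jv_s$ satisfies $\|v_t-T_s(t)\|\le(|t-s|/N)^\beta$.*
2. *If $\ell\ge k$ is an integer and $Q(t)=\sum_{j<k}c_j((t-s)/\ell)^j$ is real, then $\sum_j|c_j|\lesssim\ell^{-1}\sum_{t=s}^{s+\ell-1}|Q(t)|$.*

*Proof.* The remainder $r=v-T_s$ has $\nabla^jr_s=0$ for $j<k$, and $\|\nabla^{k-1}r_t\|\le N^{-\beta}|t-s|^{\beta-k+1}$. Up to sign, $\nabla^jr_t$ is a sum of $|t-s|$ terms $\nabla^{j+1}r_i$ with $|i-s|\le|t-s|$. Downward induction on $j$ proves part 1.

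In part 2, the right side is a norm on the coefficients for each $\ell\ge k$. As $\ell\to\infty$, these norms converge uniformly on the unit sphere to the norm $\int_0^1|\sum_jc_ju^j|\,du$. They therefore have a common positive lower bound on that sphere. ∎

**Lemma A.2.** *Under (A1), the following hold for every event $A$.*

1. *For all $t$, $|P_{t+1}(A)-P_t(A)|\lesssim N^{-1}+N^{-\beta}$.*
2. *For all $t$, $P_t(A)\le2P_0(A)+C(|t|/N)^{\min\{\beta,2\}}$.*
3. *There is $C_1=C_1(\beta)$ such that, for intervals $J\subseteq I$ with $|J|\ge k$ and all $t\in I$,*
$$
P_t(A)\le C_1(|I|/|J|)^{k-1}P_J(A)+C_1(|I|/N)^\beta.
$$

*Proof.* Apply Lemma A.1 to $v_t=P_t(A)$. Put $\ell=k\lceil N\rceil$ and write $T_0(t)=\sum_{j<k}c_j(t/\ell)^j$. Since $|T_0|\lesssim1$ on $\{0,\dots,\ell-1\}$, we have $|c_j|\lesssim1$. Also $c_0=v_0$. Evaluating at $t=1$ proves part 1 at time zero, and shifting time proves it in general.

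Part 2 is trivial for $|t|>N$. Otherwise, use $v_{-t}\ge0$ and the cancellation of odd powers:
$$
v_t\le v_t+v_{-t}\le T_0(t)+T_0(-t)+2(|t|/N)^\beta\le2v_0+C(t/N)^2+2(|t|/N)^\beta.
$$

For part 3, let $s=\min J$. The average of $|T_s|$ over $J$ is at most $P_J(A)+(|J|/N)^\beta$. Thus, for $t\in I$,
$$
v_t\le C(|I|/|J|)^{k-1}\big(P_J(A)+(|J|/N)^\beta\big)+(|I|/N)^\beta.
$$
The claim follows because $k-1<\beta$. ∎

### A.2 Concentration uniformly over windows

**Lemma A.3.** *With probability at least $1-\delta$, for all $m\in\mathcal M$ and all pairs $h,g\in\mathcal H$,*
$$
|\hat D_m-D_m|\le\tau_m,\qquad \hat V_m\le2V_m+2\kappa_m. \tag{3}
$$

*Proof.* Fix $m$ and numbers $v_1,\dots,v_m\in[-1,1]$. Let $\Xi$ be either the class of functions $\mathbf 1\{h(x)\ne y\}-\mathbf 1\{g(x)\ne y\}$ or the class of their absolute values. By Sauer's lemma, $\Xi$ has at most $\Pi=(2em/d)^{2d}$ restrictions to any $2m$ points. For an independent copy $(Z_t')$ of the sample, define
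$$
S_\xi=\sum_{t=1}^m v_t\big(\xi(Z_t)-\xi(Z_t')\big),\qquad
U_\xi=1+\sum_{t=1}^m\big(|\xi(Z_t)|+|\xi(Z_t')|\big).
$$

Swap each pair $(Z_t,Z_t')$ independently with probability $1/2$. This preserves the joint law and each $U_\xi$. Over the swaps, $S_\xi$ is a Rademacher sum with variance at most $2U_\xi$, so $\exp(S_\xi^2/(8U_\xi))$ has expectation at most $\sqrt2$. Summing over restrictions gives $\mathbb E\sup_\xi\exp(S_\xi^2/(8U_\xi))\le\sqrt2\,\Pi$.

The function $(s,u)\mapsto\exp(s^2/(8u))$ is convex for $u>0$. Jensen's inequality over the second sample therefore gives
$$
\mathbb E\sup_\xi\exp\left(\frac{\big(\sum_tv_t(\xi(Z_t)-\mathbb E\xi(Z_t))\big)^2}{8(1+m\hat V_m+mV_m)}\right)\le\sqrt2\,\Pi.
$$
Put $\delta_m=\delta d/(4m)$. Then $8\log(\sqrt2\,\Pi/\delta_m)\le m\kappa_m$ and $1/m\le\kappa_m$. By Markov's inequality, with probability at least $1-\delta_m$, all $\xi\in\Xi$ satisfy
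$$
\Big|\frac1m\sum_tv_t\big(\xi(Z_t)-\mathbb E\xi(Z_t)\big)\Big|\le\sqrt{\kappa_m(\kappa_m+\hat V_m+V_m)}. \tag{4}
$$

First apply (4) to the absolute values, with $v_t=1$. The inequality $\sqrt{xy}\le3x/4+y/3$ yields $\hat V_m\le2V_m+2\kappa_m$ and $V_m\le2\hat V_m+2\kappa_m$. Next apply it to the loss differences, with $v_t=mw_t^{(m)}/W$. This yields
$$
|\hat D_m-D_m|\le W\sqrt{3\kappa_m(\kappa_m+\hat V_m)}\le\tau_m.
$$
Finally, $\sum_{m\in\mathcal M}2\delta_m\le\delta$. ∎

## B Proofs of main results

### B.1 Proof of Theorem 3.1 and Corollary 3.2

Work on the event (3). Fix $m\in\mathcal M$ and let
$$
r=(m/N)^\beta+\kappa_m^{1/(2-a)}+(m/N)\sqrt{\kappa_m}.
$$
We may assume $\kappa_m\le1$, since otherwise $r>1$.

*Step 1: comparisons.* We claim that, for a sufficiently large constant $C_2\ge1$,
$$
\mathcal E(g)\ge\max\{2\mathcal E(h),C_2r\}\quad\Longrightarrow\quad h\text{ beats }g. \tag{5}
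$$

Write $E=\mathcal E(g)$, so that $R_0(h)-R_0(g)\le-E/2$. Apply Lemma A.1(1) and (2) to the sequences $R_t(h)$ and $R_t(g)$. For every window $m'\le m$,
$$
D_{m'}(h,g)\le-E/2+2W(m/N)^\beta\le-E/4.
$$
Hence $\hat D_{m'}(h,g)\le-E/4+\tau_{m'}(h,g)$, and none of these windows decides in favor of $g$.

By (A2), $P_0(h\ne g)\le2BE^a$. Lemma A.2(2) then gives $V_m(h,g)\lesssim E^a+(m/N)^{\min\{\beta,2\}}$. Using (3), $\kappa_m\le r^{2-a}$, $\kappa_m\le r$ and $r\le E$, we obtain
$$
\tau_m(h,g)\lesssim\sqrt{\kappa_mE^a}+\sqrt{\kappa_m(m/N)^{\min\{\beta,2\}}}+\kappa_m\lesssim\sqrt{rE}+r.
$$
For large $C_2$, this implies $\tau_m(h,g)<E/8$, and therefore $\hat D_m(h,g)<-\tau_m(h,g)$. The comparison is thus decided at some window no larger than $m$, in favor of $h$.

*Step 2: selection.* Let $\mathcal G$ be the set of patterns that do not beat $\hat h$. Suppose that $h^*$ beats every member of $\mathcal G$. The relation is asymmetric, so no member of $\mathcal G$ beats $h^*$. Moreover, the pattern of $h^*$ does not beat itself and hence lies outside $\mathcal G$. At least $|\mathcal G|+1$ patterns then fail to beat $h^*$, contrary to the choice of $\hat h$.

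Consequently, some $g\in\mathcal H$ is not beaten by $h^*$ and does not beat $\hat h$. Two applications of (5) give $\mathcal E(g)<C_2r$ and $\mathcal E(\hat h)<2C_2r$. This proves the theorem.

*Step 3: the rate.* Put $\epsilon=\eta^\varrho$. The corollary is trivial if $\epsilon>1/K$. Otherwise
$$
n\ge N\epsilon^\theta=N\eta\,\epsilon^{a-2}\ge d/\epsilon\ge Kd,
$$
so there is $m\in\mathcal M$ with $N\epsilon^\theta/2<m\le N\epsilon^\theta$. For this window, $\kappa_m\le32N\eta/m\le64\epsilon^{2-a}$. Hence
$$
r\lesssim\epsilon^{\theta\beta}+\epsilon+\epsilon^{\theta+1-a/2}\le3\epsilon.
$$
The bound in expectation follows from $\mathcal E\le1$ and $\varrho\le1$. ∎

### B.2 Proof of Theorem 3.3 and Proposition 4.3

We use the methods of Assouad and Fano (Tsybakov, 2009, Chapter 2). Fix a smooth function $\phi:\mathbb R\to[0,1]$ supported in $[-1,1]$ with $\phi(0)=1$. For $\epsilon\in(0,1]$, set
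$$
\ell=N\epsilon^{1/\beta},\qquad b_t=\epsilon\,\phi(t/\ell),\qquad q_t=\frac{t^2}{N^2+t^2}.
$$

If $\chi$ and its first $k$ derivatives are bounded, then $v_t=\chi(t/L)$ satisfies, for every $L>0$,
$$
|\nabla^{k-1}v_t-\nabla^{k-1}v_s|\lesssim L^{1-k}\min\{1,|t-s|/L\}\le L^{-\beta}|t-s|^{\beta-k+1}.
$$
Thus $(b_t)$ and $(q_t)$ satisfy (1) up to a constant factor.

Each construction below has a small constant $c\le1/24$ and puts all unspecified mass on a labeled point $(x_0,1)$. The probability of any event is a constant plus a linear combination of $b_t$ and $q_t$ with coefficients $O(c)$. So (A1) holds when $c$ is small enough.

For $1\le t\le\ell$ we have $q_t\ge t^2/(2N^2)$, and therefore
$$
\sum_{t\ge1}\frac{b_t^2}{\epsilon^a+q_t}
\le\min\Big\{\ell\epsilon^{2-a},\ N\epsilon^2\int_0^\infty\frac{du}{\epsilon^a+u^2/2}\Big\}
\le3N\epsilon^{2-a+\theta}. \tag{6}
$$

Write $H^2=\int(\sqrt p-\sqrt{p'})^2\le\int(p-p')^2/(p+p')$ for the squared Hellinger distance. It is subadditive over products and bounds the squared total variation distance. We use the following consequence.

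> **(T)** Suppose that $\sum_{t\ge1}H^2(P_t^\sigma,P_t^{\sigma'})\le1/4$ whenever the sign vectors $\sigma,\sigma'$ differ in one coordinate. For uniformly random $\sigma$, every estimator of a given coordinate errs with probability at least $1/4$.

*Proof of Theorem 3.3(1).* Put $d'=d-1$ and let $x_0,\dots,x_{d'}$ be shattered by $\mathcal H$. Take $\epsilon=(d'/N)^\varrho$. For $\sigma\in\{-1,1\}^{d'}$, define
$$
P_t^\sigma(x_i,y)=\frac c{2d'}\big(\epsilon^a+q_t+y\sigma_ib_t\big),\qquad 1\le i\le d'.
$$
The Bayes classifier at time zero has $h^*(x_i)=\sigma_i$ and $h^*(x_0)=1$. For $a=1$, its risk is zero.

Suppose that $h$ differs from $h^*$ on a fraction $\lambda$ of $x_1,\dots,x_{d'}$. These points contribute $c\epsilon\lambda$ to the excess risk and $c\epsilon^a\lambda\le(c\epsilon\lambda)^a$ to the disagreement. The point $x_0$ contributes equally to both. Hence (A2) holds with $B=2$.

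For neighboring $\sigma,\sigma'$, inequality (6) gives
$$
\sum_{t\ge1}H^2(P_t^\sigma,P_t^{\sigma'})\le\frac{2c}{d'}\sum_{t\ge1}\frac{b_t^2}{\epsilon^a+q_t}\le6c\le\frac14.
$$
Applying (T) to each $\hat h(x_i)$ shows that the excess risk, averaged over $\sigma$, is at least $c\epsilon/4$. ∎

*Proof of Theorem 3.3(2).* By part 1, we may assume that $N/d$ exceeds a large constant. As in Massart and Nédélec (2006), we use a sparse class. On $\{x_0\}\cup(\{1,\dots,d\}\times\mathbb N)$, define classifiers indexed by $\sigma\in\mathbb N^d$. Let $h_\sigma(x_0)=1$, and let $h_\sigma(i,j)=1$ exactly when $j=\sigma_i$. This class has VC dimension $d$.

Take $\epsilon=(d\log(2eN/d)/N)^\varrho$ and $\Gamma=\lceil\epsilon^{-a}\rceil$. For $\sigma\in\{1,\dots,\Gamma\}^d$ and $j\le\Gamma$, define
$$
P_t^\sigma((i,j),y)=\frac c{2d}\Big(\epsilon^a+\frac y2\big(2b_t\mathbf 1\{j=\sigma_i\}-\epsilon\big)\Big).
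$$
These masses sum to at most $2c$, and $h_\sigma$ is the Bayes classifier at time zero. For $h$ in the class, $p=P_0^\sigma(h\ne h_\sigma)$ is at most $2c\epsilon^a$, and $\mathcal E(h)=p\epsilon^{1-a}/2$. Thus $p\le(2\mathcal E(h))^a$, which gives (A2).

Changing one coordinate of $\sigma$ changes four masses by $cb_t/(2d)$, and each of these masses is at least $c\epsilon^a/(4d)$. Bound the Kullback–Leibler divergence at each time by the $\chi^2$ divergence. Since $\theta=1/\beta$, the divergence between the two sample laws is at most
$$
4c\ell\epsilon^{2-a}/d=4c\log(2eN/d).
$$
For small $c$ and large $N/d$, this is at most $\frac14\log\Gamma$, and $\Gamma\ge16$.

Take $\sigma$ uniformly at random and condition on all coordinates other than $i$. Fano's inequality shows that every estimator of $\sigma_i$ errs with probability at least $1/2$. With at least this probability, $\hat h$ therefore differs from $h_\sigma$ at some point $(i,j)$ with $j\le\Gamma$, at cost $c\epsilon/(2d)$. Summing over $i$ proves the claim. ∎

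*Proof of Proposition 4.3(1).* Use the shattered points above, with $\epsilon=(d'/N)^{\beta/(\beta+1)}$ and $P_t^\sigma(x_i,\sigma_i)=cb_t/d'$. One classifier has zero risk at all times. For neighboring sign vectors, the Hellinger sum is at most $2c\ell\epsilon/d'=2c$. By (T), the average excess risk is at least $c\epsilon/4$. ∎

*Proof of Proposition 4.3(2).* On $\{x_0\}\cup(\{1,\dots,d\}\times[-1,1])$, take the classifiers with $h(x_0)=1$ and $h(i,z)=\operatorname{sign}(z-\vartheta_i)$, where $\vartheta\in\mathbb R^d$ and $\operatorname{sign}(0)=1$. This class has VC dimension $d$. With $\epsilon=(d/N)^\varrho$, let $P_t^\sigma$ have density
$$
\frac c{4d}\Big(\epsilon^a+q_t+\frac y2\big(\sigma_ib_t+(\epsilon+q_t)z\big)\Big)
$$
at $((i,z),y)$. The Bayes thresholds are $-\sigma_ib_t/(\epsilon+q_t)\in[-1,1]$.

Suppose that the thresholds of $h$, clipped to $[-1,1]$, have distances $r_i$ from these. Put $\lambda=\sum_ir_i/(2d)\le1$. Then
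$$
P_t^\sigma(h\ne h_t^*)=c(\epsilon^a+q_t)\lambda,\qquad
R_t(h)-R_t(h_t^*)=\frac{c(\epsilon+q_t)}{8d}\sum_ir_i^2\ge\frac c2(\epsilon+q_t)\lambda^2.
$$
We have $\epsilon^a+q_t\le2(\epsilon+q_t)^a$ and $\lambda\le\lambda^{2a}$. So (A2) holds at every time, with constant $2^{1+a}c^{1-a}\le1$.

For neighboring sign vectors, $H^2(P_t^\sigma,P_t^{\sigma'})\le(c/d)\,b_t^2/(\epsilon^a+q_t)$, so (T) applies by (6). At time zero and for $|z|\le1/2$, the Bayes label of $(i,z)$ is $\sigma_i$. A wrong label there has excess risk density at least $c\epsilon/(8d)$. Applying (T) to $\hat h(i,z)$, integrating over $z$ and summing over $i$ gives the lower bound $c\epsilon/32$. ∎

### B.3 Proof of Remark 3.4

If the marginal is fixed, then $V_m(h,g)=P_0(h\ne g)$. The third term of $r$ disappears, and Step 3 of Appendix B.1 works with $\theta=1/\beta$. For the lower bound, take $q_t=0$ in the first construction. This fixes the marginal, and the first term of the minimum in (6) still applies.

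If (1) holds only for nonnegative times, the expansion of $T_0$ in Lemma A.2 gives $P_t(A)\le P_0(A)+C(t/N)^{\min\{\beta,1\}}$. The third term of $r$ becomes $\sqrt{\kappa_mm/N}$, and Step 3 works with $\theta=\max\{1/\beta,a\}$. For the lower bound, take $q_t=t/(N+t)$. The sum in (6) is then at most
$$
N\epsilon^2\min\{\epsilon^{1/\beta-a},\,2\log(e/\epsilon)\}\le2N\epsilon^{2-a+\theta}\log(e/\epsilon).
$$
Choose $\epsilon$ so that the right side equals $2d'$, and apply (T). ∎

### B.4 Proof of Proposition 4.2

Let $\nu$ be a probability measure that dominates all marginals on $\mathcal X$, and let $p_t(x,y)$ be the corresponding density of $P_t$. Put
$$
\mu_t=p_t(\cdot,1)+p_t(\cdot,-1),\qquad f_t=p_t(\cdot,1)-p_t(\cdot,-1).
$$
By (A3), outside a $\nu$-null set we have, for all $t$,
$$
\gamma\mu_t\le h_t^*f_t=|f_t|\le\mu_t. \tag{7}
$$
By (A1), both $(f_t)$ and $(\mu_t)$ satisfy (1) in $L_1(\nu)$, with an additional factor 2. For an interval $J$, let $g_J=\operatorname{sign}(f_J)$, with $g_J=h^*_{\min J}$ where $f_J=0$.

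Since $\beta>k-1$, we can fix an integer $\Lambda\ge2$ with $C_1\Lambda^{k-1}\le\Lambda^\beta/2$.

**Lemma B.1.** *There are $c_0>0$ and an integer $\ell_0\ge k$, depending only on $\beta$ and $\gamma$, with the following property. Let $I$ consist of $\Lambda$ consecutive blocks of length $\ell\ge\ell_0$, and let $J$ be one of them. Let real sequences satisfy $\gamma\mu_t\le|f_t|\le\mu_t$ on $I$. If polynomials $F,G$ of degree less than $k$ satisfy*
$$
\frac1{|I|}\sum_{t\in I}\big(|f_t-F(t)|+|\mu_t-G(t)|\big)<c_0\mu_I,
$$
*then $f_If_J>0$.*

*Proof.* Otherwise there is a sequence of counterexamples with $c_0\to0$ and $\ell\to\infty$. Normalize so that $\mu_I=1$, rescale $I$ to $[0,1]$, and view $f$ and $\mu$ as step functions. By Lemma A.1(2), the rescaled polynomials have bounded coefficients. Along a subsequence, they converge to polynomials $F,G$, and the position of $J$ is fixed. The step functions converge to the same limits in $L_1[0,1]$. Hence
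$$
\gamma G\le|F|\le G\ \text{ on }[0,1],\qquad \int_0^1G=1.
$$
The rational function $F/G$ is bounded outside the finitely many zeros of $G$, so it extends continuously to $[0,1]$. Its modulus is at least $\gamma$, so its sign is constant. The integrals of $F$ over $[0,1]$ and over the rescaled block $J$ are therefore nonzero and have the same sign. This contradicts $f_If_J\le0$ along the sequence. ∎

Let $M$ be the smallest number of the form $\ell_0\Lambda^L$, $L\ge0$, that exceeds $m$. Then $m<M\lesssim m$. Put $I=\{0,\dots,M-1\}$ and $\omega=1/M+(M/N)^\beta$. Divide $I$ repeatedly into $\Lambda$ equal parts, ending with *base blocks* of length $\ell_0$.

*Step 1: all base blocks give nearly the same classifier.* Consider a chain $J_0\subset\dots\subset J_L=I$ in this subdivision. Apply Lemma B.1 at each $x$, with the $L_1(\nu)$-valued polynomials from Lemma A.1(1) based at $\min J_{j+1}$. Where $g_{J_j}\ne g_{J_{j+1}}$, the average approximation error is at least $c_0\mu_{J_{j+1}}$. Integration gives
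$$
P_{J_{j+1}}(g_{J_j}\ne g_{J_{j+1}})\le\frac4{c_0}\Big(\frac{|J_{j+1}|}N\Big)^\beta.
$$
Let $u_j=(|J_j|/N)^{-\beta}P_{J_j}(g_{J_0}\ne g_{J_j})$. The triangle inequality and Lemma A.2(3) imply
$$
u_{j+1}\le C_1\Lambda^{k-1-\beta}u_j+C\le u_j/2+C.
$$
Since $u_0=0$, every base block $J$ satisfies
$$
P_I(g_J\ne g_I)\lesssim(M/N)^\beta. \tag{8}
$$

*Step 2: label changes are rare.* Let $S(x)$ be the number of changes in the sequence $(h_t^*(x))_{t\in I}$. We claim that
$$
\int S\,\mu_I\,d\nu\lesssim M\omega. \tag{9}
$$

Fix $x$ with $S=S(x)\ge2k$. By (7), there are $S+1$ increasing times at which $f_t$ is alternately nonnegative and nonpositive. Between a nonnegative value and a later nonpositive value there is a nonpositive difference, and likewise with the signs reversed. By induction, $\nabla^jf$ alternates in the same way at $S+1-j$ times in $\{0,\dots,M-1-j\}$, for each $j<k$.

Put $\Sigma_j=\sum_{t=0}^{M-1-j}|\nabla^jf_t|$. For $j\le k-2$, alternation gives $|\nabla^jf_t|\le\Sigma_{j+1}$ on this range, so $\Sigma_j\le M\Sigma_{j+1}$. Therefore
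$$
\gamma M\mu_I\le\Sigma_0\le M^{k-1}\Sigma_{k-1}.
$$
Let $v=\nabla^{k-1}f_0$ and $\Omega=\sum_{t=0}^{M-k}|\nabla^{k-1}f_t-v|$. At least $\lfloor(S+2-k)/2\rfloor\ge S/4$ indices satisfy $v\,\nabla^{k-1}f_t\le0$, and each contributes at least $|v|$ to $\Omega$. Thus $|v|\le4\Omega/S$, and
$$
\Sigma_{k-1}\le M|v|+\Omega\le5M\Omega/S.
$$
Together, these inequalities give $S\mu_I\le5\gamma^{-1}M^{k-1}\Omega$.

Smoothness in $L_1(\nu)$ gives $\int\Omega\,d\nu\le2N^{-\beta}M^{\beta-k+2}$. Points with $S<2k$ contribute at most $2k$ to the left side of (9). This proves the claim.

*Step 3: choice of $h^\circ$.* There are $M/\ell_0$ base blocks. By (9), one of them, say $J^\circ$, satisfies
$$
P_I\big(h_t^*(X)\text{ is not constant over }t\in J^\circ\big)\lesssim\omega.
$$
Set $h^\circ=h^*_{\min J^\circ}\in\mathcal H$. Outside the displayed event, $g_{J^\circ}=h^\circ$, by (7) and the rule for ties. Using (8) twice and then Lemma A.2(3), we obtain
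$$
P_t(h^\circ\ne g_J)\lesssim\omega\qquad\text{for all }t\in I\text{ and all base blocks }J. \tag{10}
$$

Finally, let $J$ be the base block containing $t$. Where $h_t^*\ne g_J$, we have $h_t^*f_J\le0$, and so $\gamma\mu_t\le|f_t-f_J|$. By Lemma A.2(1),
$$
P_t(h_t^*\ne g_J)\le\gamma^{-1}\|f_t-f_J\|_{L_1(\nu)}\lesssim N^{-1}+N^{-\beta}\lesssim\omega.
$$
The last step uses $1/N\le1/M$ if $M\le N$, and $\omega\ge1$ otherwise. Combining this with (10) completes the proof. ∎

### B.5 Proof of Theorem 4.1

Work on the event (3) with $K=1$. Fix $m\in\mathcal M$. We may assume $m\ge k$, since otherwise $\kappa_m\gtrsim1$. Take $h^\circ$ from Proposition 4.2 and put $\zeta=C_0(1/m+(m/N)^\beta)$.

By (A3), for $0\le t\le m$ and every $h\in\mathcal H$,
$$
R_t(h)-R_t(h^\circ)\ge\gamma P_t(h\ne h_t^*)-\zeta\ge\gamma P_t(h\ne h^\circ)-2\zeta.
$$
Let $h$ be plausible at $m$ and write $V=V_m(h,h^\circ)$. Averaging over $t=1,\dots,m$ and using (3) gives
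$$
\gamma V-2\zeta\le D_m(h,h^\circ)\le3\tau_m(h,h^\circ)\lesssim\sqrt{\kappa_mV}+\kappa_m.
$$
Hence $V\lesssim\zeta+\kappa_m$. Apply Lemma A.2(3) with $J=\{1,\dots,m\}$ and $I=\{0,\dots,m\}$. Since $1/m\le\kappa_m$,
$$
\mathcal E(h)\le P_0(h\ne h^\circ)+\zeta\lesssim V+(m/N)^\beta+\zeta\lesssim\kappa_m+(m/N)^\beta.
$$
This proves the first claim.

For the second, we may assume that $\eta$ is below a small constant. Note that $\kappa_m$ decreases and $m\kappa_m$ increases for real $m\ge d$. Let $m$ be the largest number of the form $2^jd$ with
$$
2C_0(m/N)^\beta\le\kappa_m. \tag{11}
$$
No $m>N$ qualifies, because then $\kappa_m\le32\eta<2C_0$. Any fixed $j$ qualifies once $\eta$ is small, because $d/N\le\eta$ and $\kappa_{2^jd}\ge2^{-j}$. Thus $m$ exists and belongs to $\mathcal M$, and we may assume that $m/d$ is large enough to give $2C_0/m\le\kappa_m$. For this window, $\zeta\le\kappa_m$.

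For every $m'\le m$ in $\mathcal M$ and every $g\in\mathcal H$, we now have
$$
D_{m'}(h^\circ,g)\le\zeta\le\kappa_{m'}\le\tau_{m'}(h^\circ,g).
$$
By (3), $h^\circ$ is plausible at all these windows. So is $\tilde h$, by its definition. The first claim and (11) give $\mathcal E(\tilde h)\lesssim\kappa_m$.

Maximality in (11) gives $\kappa_m\le2\kappa_{2m}\lesssim(m/N)^\beta$, while $m\le N$ gives $m\kappa_m\le32N\eta$. Therefore
$$
\kappa_m^{1+\beta}\lesssim(m\kappa_m/N)^\beta\lesssim\eta^\beta,
$$
which proves the second claim. ∎
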